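\documentclass[12pt]{article}

\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[paper=a4paper,top=2cm,left=2cm,right=2cm,foot=1cm,bottom=3cm]{geometry}

\newcommand{\vx}{{\bf x}}
\newcommand{\vy}{{\bf y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sos}{\operatorname{sos}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\BSR}{\mathrm{BSR}}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{example}[Thm]{Example}
\newtheorem{remark}[Thm]{Remark}

\begin{document}

\title{On the SOS Rank of Diagonal Biquadratic Forms:\\ A Weighted Hurwitz--Radon Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $m$ be fixed and let $n\to\infty$. A typical sum of squares (SOS) of $m\times n$ bilinear forms needs on the order of $mn$ squares. We show that for diagonal forms $\sum a_{ij}x_i^2y_j^2$ the factor $m$ typically disappears. If the columns of weights are drawn independently from any density on the positive orthant, then almost surely the SOS rank is $n+o(n)$, which is optimal. Moreover, \emph{every} diagonal form whose nonzero weights have bounded ratios has SOS rank at most $2n+o(n)$, for every $m$. The constant $2$ cannot be replaced by $1$: for $m\ge3$, weights arbitrarily close to $1$ can force $9n/8$ squares, whereas simple forms need only $n+O(1)$. The upper bounds rest on a construction of exactly commuting compressions of commuting symmetric matrices, with small codimension and repeated eigenvalues.

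\medskip

\textbf{Keywords.} Biquadratic forms, SOS rank, diagonal forms, simple forms, Hurwitz--Radon identity, commuting compressions.

\medskip
\textbf{AMS subject classifications.} 11E25, 14P10, 15A27, 15A63, 65D32.
\end{abstract}

\section{Introduction}
Fix $m,n\ge2$ and two groups of variables $\vx=(x_1,\dots,x_m)$ and $\vy=(y_1,\dots,y_n)$. A \emph{biquadratic form} is a real polynomial $P(\vx,\vy)$ that is homogeneous of degree two in each group. If $P$ is a sum of squares (SOS) of real bilinear forms, its \emph{SOS rank} $\sos(P)$ is the least number of summands. The largest SOS rank in $m\times n$ variables is $\BSR(m,n)$. A \emph{diagonal} form is
\begin{equation}\label{eq:diag}
P(\vx,\vy)=\sum_{i=1}^m\sum_{j=1}^n a_{ij}x_i^2y_j^2,\qquad a_{ij}\ge0,
\end{equation}
and it is \emph{simple} if every weight $a_{ij}$ is $0$ or $1$. We call $(a_{1j},\dots,a_{mj})$ the $j$-th \emph{column}. We say that $P$ has \emph{spread at most $H$} if any two nonzero weights in the same column have ratio at most $H$.

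Xu, Cui and Qi \cite{XCQ26} studied how far these structures lower the SOS rank. In $3\times3$ variables they found the maximum $6$ for simple forms and the bound $7$ for diagonal forms, and they asked whether unequal weights can really cost more. In that format they cannot, because $\BSR(3,3)=6$ \cite{BSSV22}. Further results on the two classes are in \cite{CQX26,XCQ26b}.

For general forms with $m$ fixed, one knows that $\BSR(2,n)=n+1$ \cite{BPSV19}, that $\BSR(3,n)=2n$ \cite{BDZ26}, and that $\BSR(4,n)=8n/3+o(n)$ \cite{XQ26}. A dimension count of Blekherman, Dunbar and Zhou \cite[Theorem~1.3]{BDZ26} gives
\[
\BSR(m,n)\ge\bigl(1-1/\sqrt2\bigr)(m-1)\,n-o(n),
\]
and the same count applies to almost every SOS form. For diagonal forms, grouping the $x_i$ in pairs gives $\sos(P)\le\lceil m/2\rceil(n+1)$, again of order $mn$. This order looks natural. Writing \eqref{eq:diag} with $r$ squares means solving $\binom{m+1}2\binom{n+1}2$ equations in $mnr$ unknowns, and the system is overdetermined when $r<mn/4$. The Hurwitz--Radon identity solves it with far fewer squares, but that identity requires proportional columns.

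We show that proportional columns are not needed. In the following results $m$ is fixed and $n\to\infty$.
\begin{itemize}
\item If the columns are equidistributed with respect to any density on $(0,\infty)^m$, then $\sos(P)=n+o(n)$. In particular, this holds almost surely for independent samples from the density (Theorem~\ref{thm:typical}).
\item Every diagonal form of bounded spread has $\sos(P)\le2n+o(n)$. The spread may even grow, as long as $\log H=o(n^{1/(m-1)})$ (Theorem~\ref{thm:bounded}).
\item For $m\ge3$, there are diagonal forms with all weights arbitrarily close to $1$ and $\sos(P)\ge9n/8$. With unbounded spread one can force $6n/5$ squares (Theorem~\ref{thm:lower}). Thus for large $n$, unequal weights can cost linearly more than any simple form (Corollary~\ref{cor:max}).
\end{itemize}
The upper bounds extend to forms $\sum_j q_j(\vx)y_j^2$ with non-diagonal positive definite quadratic forms $q_j$. We do not obtain the bound $2n+o(n)$ for arbitrary spread; see Section~\ref{sec:conclusion}.

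The idea is to create repeated columns by subtracting $o(n)$ squares and changing the variables $\vy$. For this we compress the matrices $\diag(1/a_{i1},\dots,1/a_{in})$, $1\le i\le m$, to a subspace of codimension $o(n)$ on which they still commute exactly and have repeated joint eigenvalues. For two matrices this is a case of the normal compression problem \cite{FP57,HMP12}.

Three ingredients have earlier sources. The link between commuting matrices and Gaussian cubature is classical; see \cite{DST05}. Subspaces on which many matrices compress to scalars, as in Lemma~\ref{lem:moments}, occur in quantum error correction \cite{KLV00}. Filling a space with almost invariant pieces of decreasing sizes is the method of Ornstein and Weiss \cite{OW87}, which Elek and Grabowski \cite{EG21} applied to almost commuting matrices in the rank metric. A low-rank approximation would not suffice here, because its error could contribute negative squares. This is why we need exact compressions.

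\section{Simple Biquadratic Forms}
For a tuple $Q=(Q_1,\dots,Q_n)$ of positive semidefinite $m\times m$ matrices, put
\[
P_Q(\vx,\vy)=\sum_{j=1}^n(\vx^\top Q_j\vx)\,y_j^2 .
\]
The form \eqref{eq:diag} is the case $Q_j=\diag(a_{1j},\dots,a_{mj})$. We use the following facts freely. The SOS rank is subadditive, and it does not increase under linear substitutions in $\vx$ or in $\vy$. Each term of $P_Q$ is a sum of $m$ squares. If no $Q_j$ is zero, then
\begin{equation}\label{eq:trivial}
\sos(P_Q)\ge n,
\end{equation}
because for a suitable $\vx$ the quadratic form $P_Q(\vx,\cdot)$ has rank $n$.

\begin{Lem}[Hurwitz--Radon; see \cite{Sh00}]\label{lem:HR}
For $s=2^m$, the form $(x_1^2+\dots+x_m^2)(y_1^2+\dots+y_s^2)$ is a sum of $s$ squares of bilinear forms.
\end{Lem}
\begin{proof}
Identify $\R^s$ with the exterior algebra of $\R^m$. Let $\Gamma(\vx)$ be the sum of exterior multiplication by $\vx$ and its adjoint. Then $\Gamma(\vx)$ is symmetric and $\Gamma(\vx)^2=|\vx|^2I$. Hence $|\Gamma(\vx)\vy|^2=|\vx|^2|\vy|^2$.
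\end{proof}

This settles simple forms for fixed $m$, up to an additive constant.

\begin{Prop}\label{prop:simple}
Every $m\times n$ simple form has $\sos(P)\le n+4^m$. For $m=3$ it has $\sos(P)\le n+5$.
\end{Prop}
\begin{proof}
There are at most $2^m$ different columns. Pad the number of copies of each to a multiple of $2^m$, apply Lemma~\ref{lem:HR}, and set the added variables to zero.

For $m=3$ use the two-square and four-square identities instead. A column with a single $1$ costs one square. For each of the three columns with two $1$'s, $t$ copies cost at most $t+1$ squares. Finally, $t$ copies of $(1,1,1)$ cost at most $t+2$ squares, since one copy costs three squares and any two, three or four copies cost at most four.
\end{proof}

\section{Commuting Compressions of Small Codimension}
Fix integers $k,s\ge1$. A \textbf{configuration} is a finite family $p=(p_j)_{j\in J}$ of points of $\R^k$. For a polynomial $g(t_1,\dots,t_k)$, let $E_g=\diag(g(p_j))_{j\in J}$, acting on $\R^J$. Let $\Pi_d$ be the space of polynomials of degree less than $d$ in each variable, so that $\dim\Pi_d=d^k$. For a subspace $W\subseteq\R^J$, put
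\[
\Pi_dW=\operatorname{span}\{E_gw:\ g\in\Pi_d,\ w\in W\}.
\]
We call $W$ \textbf{$s$-split} if it has an orthonormal basis $(w_\alpha)$ such that
\begin{equation}\label{eq:split}
\sum_{j\in J}w_{\alpha j}\,w_{\beta j}\;p_j=\delta_{\alpha\beta}\,c_\alpha\qquad\text{for all }\alpha,\beta,
\end{equation}
where each point of $\R^k$ occurs among the $c_\alpha$ a multiple of $s$ times. In other words, the compressions of $E_{t_1},\dots,E_{t_k}$ to $W$ commute, and all their joint eigenvalues have multiplicity divisible by $s$.

A \textbf{homothety} is a map $t\mapsto c+ht$ of $\R^k$, where $h\ne0$ may have either sign. Two properties follow directly from the definitions.
\begin{itemize}
\item[(S1)] If $W$ and $W'$ are $s$-split and $W'\perp\Pi_2W$, then $W\oplus W'$ is $s$-split.
\item[(S2)] Applying one homothety to all the points $p_j$ changes neither the $s$-split subspaces nor the spaces $\Pi_dW$.
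\end{itemize}
A \textbf{pattern} is a nonempty open subset of $(\R^k)^N$ that is invariant under homotheties.

\begin{Thm}[Compression]\label{thm:compression}
For every $\eps>0$ there are an integer $N$ and a pattern $\Omega\subseteq(\R^k)^N$ such that every configuration in $\Omega$ has an $s$-split subspace of dimension at least $(1-\eps)N$.
\end{Thm}

We first treat configurations that cluster around the grid $G_d=\{1,\dots,2d\}^k$.

\begin{Lem}[Exact moments]\label{lem:moments}
For each $d\ge1$ there is $\eta_d>0$ with the following property. Suppose that $J$ is the disjoint union of sets $J_z$, $z\in G_d$, and that $|p_j-z|<\eta_d$ for $j\in J_z$. Let $V_z\subseteq\R^{J_z}$ be subspaces of a common dimension $M$. Then there is a linear map $\Phi:\R^M\to\bigoplus_zV_z\subseteq\R^J$ such that
\begin{equation}\label{eq:moments}
\Phi^\top E_g\Phi=\Bigl(\sum_{z\in G_d}g(z)\Bigr)I\qquad\text{for all }g\in\Pi_{2d}.
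\end{equation}
\end{Lem}
\begin{proof}
Let $(\ell_u)_{u\in G_d}$ be the Lagrange basis of $\Pi_{2d}$, so that $\ell_u(z)=\delta_{uz}$ on $G_d$. Choose $\eta_d$ such that
\[
|\ell_u(t)-\delta_{uz}|\le\frac1{3|G_d|}\qquad\text{whenever }u,z\in G_d\text{ and }|t-z|<\eta_d .
\]
Let $U_z:\R^M\to V_z$ be isometries. Then $U_z^\top E_{\ell_u}U_z=\delta_{uz}I+\Delta_{uz}$, where $\Delta_{uz}$ is symmetric and has operator norm at most $1/(3|G_d|)$. For $z\ne z'$ we have $U_z^\top E_{\ell_u}U_{z'}=0$, since $J_z$ and $J_{z'}$ are disjoint.

We look for $\Phi=\sum_zU_z(I+X_z)$ with symmetric matrices $X_z$. By linearity, \eqref{eq:moments} says that $\Phi^\top E_{\ell_u}\Phi=I$ for all $u$. After expanding, this reads
\begin{equation}\label{eq:fixed}
X_u=-\frac12\Bigl(X_u^2+\sum_{z\in G_d}(I+X_z)\Delta_{uz}(I+X_z)\Bigr),\qquad u\in G_d .
\end{equation}
If $\|X_z\|\le\frac12$ for all $z$, then the right side is symmetric and has norm at most $\frac12\bigl(\frac14+\frac94\cdot\frac13\bigr)=\frac12$. Brouwer's fixed point theorem therefore gives a solution of \eqref{eq:fixed}.
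\end{proof}

\begin{Lem}\label{lem:gauss}
Let $\Phi$ satisfy \eqref{eq:moments}, and suppose that $s$ divides $M$. Then $F=\Pi_d(\operatorname{im}\Phi)$ is $s$-split, and
\[
\dim F=d^kM,\qquad \dim\Pi_eF\le(d+e)^kM\quad\text{for all }e\ge1 .
\]
\end{Lem}
\begin{proof}
On univariate polynomials of degree less than $d$, consider the inner product $\sum_{t=1}^{2d}f(t)g(t)$. Choose an orthonormal basis $\varphi_1,\dots,\varphi_d$ that diagonalizes the symmetric form $\sum_{t=1}^{2d}t\,f(t)g(t)$, with diagonal entries $\tau_1,\dots,\tau_d$. (These are the Gauss nodes.) For $\alpha\in\{1,\dots,d\}^k$, put
\[
\varphi_\alpha(t)=\prod_{i=1}^k\varphi_{\alpha_i}(t_i),\qquad \Phi_\alpha=E_{\varphi_\alpha}\Phi .
\]
The polynomials $\varphi_\alpha\varphi_\beta$ and $t_i\varphi_\alpha\varphi_\beta$ lie in $\Pi_{2d}$. Since $G_d$ is a product set, \eqref{eq:moments} gives
\[
\Phi_\alpha^\top\Phi_\beta=\delta_{\alpha\beta}I,\qquad
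\Phi_\alpha^\top E_{t_i}\Phi_\beta=\delta_{\alpha\beta}\,\tau_{\alpha_i}I .
\]
The $\varphi_\alpha$ span $\Pi_d$. So the columns of all the $\Phi_\alpha$ form an orthonormal basis of $F$ satisfying \eqref{eq:split}, and the $M$ columns of $\Phi_\alpha$ share the point $(\tau_{\alpha_1},\dots,\tau_{\alpha_k})$. The last bound holds because $\Pi_eF\subseteq\Pi_{d+e}(\operatorname{im}\Phi)$.
\end{proof}

The space $F$ accounts for the fraction $2^{-k}$ of the dimension of $\bigoplus_zV_z$. This fraction does not depend on $d$, and $F$ is almost invariant when $d$ is large. These two facts allow us to iterate.

\begin{proof}[Proof of Theorem~\ref{thm:compression}]
Call $\lambda\in[0,1)$ \emph{attainable} if the following holds. For all $e\ge1$ and $\theta>0$, there are arbitrarily large $N$ and patterns $\Omega\subseteq(\R^k)^N$ in which every configuration has an $s$-split subspace $W$ with
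\begin{equation}\label{eq:attain}
\dim W\ge(\lambda-\theta)N,\qquad \dim\Pi_eW\le(\lambda+\theta)N .
\end{equation}
The number $0$ is attainable, with $W=0$. We show that if $\lambda$ is attainable, then so is
\[
\lambda'=\lambda+2^{-k}(1-\lambda).
\]
Then $1-(1-2^{-k})^t$ is attainable for every $t\ge0$, and the theorem follows.

\medskip
\noindent\textbf{Step 1: Choosing the parameters.}
Let $e$ and $\theta$ be given. We may assume that $\theta<1-\lambda$. Choose $d$ with $(1+e/d)^k\le1+\theta/2$. Apply the attainability of $\lambda$ with $d+e$ and $\theta/2$ in place of $e$ and $\theta$. This gives a pattern $\Omega\subseteq(\R^k)^N$, with $N\ge2s/\theta$ as large as we wish. Choose a multiple $M$ of $s$ with
\[
(1-\lambda-\theta)N\le M\le(1-\lambda-\theta/2)N .
\]

\noindent\textbf{Step 2: The new configurations.}
Put $N'=(2d)^kN$, and divide $N'$ indices into blocks $J_z$ of size $N$, one for each $z\in G_d$. Let $\Omega_0\subseteq(\R^k)^{N'}$ be the set of configurations such that, for every $z$, the block $(p_j)_{j\in J_z}$ belongs to $\Omega$ and satisfies $|p_j-z|<\eta_d$. This set is open. It is nonempty because a homothety moves any member of $\Omega$ into any given ball.

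\medskip
\noindent\textbf{Step 3: The new subspace.}
Fix a configuration in $\Omega_0$. Each block has an $s$-split subspace $W_z\subseteq\R^{J_z}$ with
\[
\dim W_z\ge(\lambda-\theta/2)N,\qquad \dim\Pi_{d+e}W_z\le(\lambda+\theta/2)N .
\]
Hence there is a subspace $V_z\subseteq\R^{J_z}$ of dimension $M$ orthogonal to $\Pi_{d+e}W_z$. Let $\Phi$ and $F$ be given by Lemmas~\ref{lem:moments} and~\ref{lem:gauss}. If $f\in\Pi_d$ and $g\in\Pi_2$, then $fg\in\Pi_{d+1}\subseteq\Pi_{d+e}$. So for $\xi\in\R^M$ and $w\in W_z$,
\[
\langle E_f\Phi\xi,\,E_gw\rangle=\langle\Phi\xi,\,E_{fg}w\rangle=0 .
\]
Thus $F\perp\Pi_2W_z$ for every $z$. Different blocks have disjoint supports. By (S1), the space $W'=F\oplus\bigoplus_zW_z$ is $s$-split.

\medskip
\noindent\textbf{Step 4: Counting dimensions.}
By Lemma~\ref{lem:gauss} and the choices in Step~1,
\[
\frac{\dim W'}{N'}\ge\lambda-\frac\theta2+2^{-k}(1-\lambda-\theta)\ge\lambda'-\theta
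\]
and
\[
\frac{\dim\Pi_eW'}{N'}\le\lambda+\frac\theta2+2^{-k}\Bigl(1+\frac\theta2\Bigr)(1-\lambda)\le\lambda'+\theta .
\]
Let $\Omega'$ be the union of all homothetic images of $\Omega_0$. It is a pattern, and by (S2) each of its members satisfies \eqref{eq:attain} with $\lambda'$ and $N'$. Hence $\lambda'$ is attainable.
\end{proof}

\section{Diagonal Biquadratic Forms}
In this section $\cL$ is either the space of diagonal $m\times m$ matrices or the space of all symmetric $m\times m$ matrices. We identify $\cL$ linearly with $\R^k$, where $k=\dim\cL$. Let $\cL_+$ be the open cone of positive definite matrices in $\cL$. Inversion is a diffeomorphism of $\cL_+$.

\begin{Lem}[From compressions to squares]\label{lem:bessel}
Let $Q_1,\dots,Q_N\in\cL_+$. If the configuration $(Q_j^{-1})_{j=1}^N$ has a $2^m$-split subspace of codimension $\nu$, then
\[
\sos(P_Q)\le N+(m-1)\nu .
\]
\end{Lem}
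\begin{proof}
By \eqref{eq:split}, there are orthonormal vectors $w_1,\dots,w_{N-\nu}\in\R^N$ with
\[
\sum_jw_{\alpha j}w_{\beta j}\,Q_j^{-1}=\delta_{\alpha\beta}R_\alpha .
\]
Taking $\beta=\alpha$ shows that $R_\alpha$ is positive definite. Define maps $Z_\alpha:\R^m\to(\R^m)^N$ and a vector $u(\vx,\vy)\in(\R^m)^N$ of bilinear forms by
\[
Z_\alpha\xi=\bigl(w_{\alpha j}\,Q_j^{-1/2}R_\alpha^{-1/2}\xi\bigr)_{j=1}^N,\qquad
u(\vx,\vy)=\bigl(y_j\,Q_j^{1/2}\vx\bigr)_{j=1}^N .
\]
Then
\[
Z_\alpha^\top Z_\beta=\delta_{\alpha\beta}I,\qquad |u|^2=P_Q,\qquad Z_\alpha^\top u=(w_\alpha^\top\vy)\,R_\alpha^{-1/2}\vx .
\]
The columns of the $Z_\alpha$ are $m(N-\nu)$ orthonormal vectors. Complete them to an orthonormal basis of $(\R^m)^N$ by vectors $v_1,\dots,v_{m\nu}$. Expanding $u$ in this basis gives the identity
\[
P_Q=\sum_{\alpha=1}^{N-\nu}\bigl|R_\alpha^{-1/2}\vx\bigr|^2\,(w_\alpha^\top\vy)^2+\sum_{t=1}^{m\nu}(v_t^\top u)^2 .
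\]
The indices $\alpha$ fall into groups of size $2^m$ on which $R_\alpha$ is constant. By Lemma~\ref{lem:HR}, each group contributes $2^m$ squares. The total is $(N-\nu)+m\nu$.
\end{proof}

Theorem~\ref{thm:compression}, applied with $s=2^m$ and with $\eps/m$ in place of $\eps$, now gives the following.

\begin{Prop}\label{prop:pattern}
For every $\eps>0$ there are an integer $N$ and a pattern $\Omega\subseteq\cL^N$ such that $\sos(P_Q)\le(1+\eps)N$ whenever $Q\in\cL_+^N$ and $(Q_j^{-1})_{j=1}^N\in\Omega$.
\end{Prop}

\subsection{Typical Weights}
A sequence $p_1,p_2,\dots$ is \textbf{equidistributed} with respect to a probability measure $\mu$ if the empirical measures of its first $n$ terms converge weakly to $\mu$.

\begin{Lem}[Packing]\label{lem:packing}
Let $\Omega\subseteq(\R^k)^N$ be a pattern. Let $p_1,p_2,\ldots\in\R^k$ be equidistributed with respect to a probability measure $\mu$ that has a density $f$. Then $\{1,\dots,n\}$ contains disjoint $N$-tuples of indices that cover all but $o(n)$ indices and whose configurations belong to $\Omega$.
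\end{Lem}
\begin{proof}
For $h>0$ and $v\in\Z^k$, let $\Box_v=h(v+[0,1)^k)$. A dilation of a small open box in $\Omega$ contains a product of $N$ unit lattice cubes. Hence there are $v_1,\dots,v_N\in\Z^k$ such that
\[
\Box_{v+v_1}\times\dots\times\Box_{v+v_N}\subseteq\Omega\qquad\text{for all }v\in\Z^k\text{ and all }h>0 .
\]
Fix $h$. Let $n_v$ be the number of $j\le n$ with $p_j\in\Box_v$, and select $N$ disjoint groups of $\lfloor n_v/N\rfloor$ such indices. For each $v$, form $\min_a\lfloor n_{v+v_a}/N\rfloor$ disjoint tuples, taking the $a$-th entry from the $a$-th group of $\Box_{v+v_a}$. Each group is used for only one $v$, so all the tuples are disjoint.

The boundary of a cube has $\mu$-measure zero, so $n_v/n\to\mu(\Box_v)$. By Fatou's lemma, the lower limit of the covered proportion is at least
\[
\sum_v\min_a\mu(\Box_{v+v_a})\ \ge\ \int\min_af(t+hv_a)\,dt\ \ge\ 1-\sum_{a=1}^N\|f(\cdot+hv_a)-f\|_{L^1}.
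\]
The right side tends to $1$ as $h\to0$. So a largest family of disjoint tuples leaves $o(n)$ indices uncovered.
\end{proof}

\begin{Thm}[Typical SOS rank]\label{thm:typical}
Fix $m$. Let $Q_1,Q_2,\ldots\in\cL_+$ be equidistributed with respect to a probability measure on $\cL_+$ that has a density. Then
\[
\sos\Bigl(\sum_{j=1}^n(\vx^\top Q_j\vx)\,y_j^2\Bigr)=n+o(n).
\]
In particular, if the columns of \eqref{eq:diag} are independent samples from a density on $(0,\infty)^m$, then almost surely $\sos(P)=n+o(n)$.
\end{Thm}
\begin{proof}
The lower bound is \eqref{eq:trivial}. Given $\eps>0$, take $N$ and $\Omega$ from Proposition~\ref{prop:pattern}. Since inversion is a diffeomorphism of $\cL_+$, the sequence $(Q_j^{-1})$ is also equidistributed with respect to a measure with a density. Apply Lemma~\ref{lem:packing} to it. Each tuple costs at most $(1+\eps)N$ squares, and each of the $o(n)$ remaining indices costs at most $m$. So the SOS rank is at most $(1+\eps)n+o(n)$, for every $\eps>0$. The last assertion holds because independent samples are almost surely equidistributed.
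\end{proof}

\begin{example}
Let $\pi_i$ be the $i$-th prime, and let $a_{ij}=1+\{j\sqrt{\pi_i}\}$, where the braces denote the fractional part. By Weyl's theorem the columns are equidistributed in $[1,2]^m$. So for every $m$, this explicit form has SOS rank $n+o(n)$.
\end{example}

\subsection{Arbitrary Weights of Bounded Spread}
An arbitrary family of columns need not contain any tuple from our pattern. However, every tight cluster of columns is the sum of two such tuples.

\begin{Lem}\label{lem:cluster}
For every $\eps>0$ there are an integer $N$ and $\eta>0$ such that $\sos(P_Q)\le(2+\eps)N$ whenever $Q\in\cL_+^N$ and $\|Q_j-I\|\le\eta$ for all $j$.
\end{Lem}
\begin{proof}
Take $N$ and $\Omega$ from Proposition~\ref{prop:pattern} for $\eps/2$, and fix $(S_j)_{j=1}^N\in\Omega$. For small $h>0$, put $Q_j'=(2I+hS_j)^{-1}$. Then $Q_j'$ and $I-Q_j'$ lie in $\cL_+$, and
\[
(Q_j')^{-1}=2I+hS_j,\qquad (I-Q_j')^{-1}=2I-h\,S_j(I+hS_j)^{-1}.
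\]
Since $\Omega$ is open, it contains $\bigl(S_j(I+hS_j)^{-1}\bigr)_j$ when $h$ is small enough. Fix such an $h$. Both displayed tuples then belong to $\Omega$, by invariance under the homotheties with ratios $h$ and $-h$.

By openness again, there is $\eta>0$ such that whenever $\|Q_j-I\|\le\eta$ for all $j$, the matrices $Q_j''=Q_j-Q_j'$ lie in $\cL_+$ and their inverses form a tuple in $\Omega$. Now $P_Q=P_{Q'}+P_{Q''}$, and each summand has SOS rank at most $(1+\eps/2)N$.
\end{proof}

\begin{Thm}[Bounded spread]\label{thm:bounded}
For every $m$ and $\eps>0$ there is a constant $K=K(m,\eps)$ with the following property. For all $n$ and all $H\ge1$, every $m\times n$ diagonal form $P$ of spread at most $H$ satisfies
\[
\sos(P)\le(2+\eps)\,n+K\,(1+\log H)^{m-1}.
\]
\end{Thm}
\begin{proof}
Take $N$ and $\eta$ from Lemma~\ref{lem:cluster} for diagonal matrices. Discard the zero columns. Rescale each $y_j$ so that the first nonzero weight of column $j$ is $1$. All nonzero weights then lie in $[1/H,H]$.

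Put two columns in the same class if they have the same support and, in each row of that support, their weights lie in the same interval $[(1+\eta)^b,(1+\eta)^{b+1})$, $b\in\Z$. The number of classes is at most
\[
L=2^m\Bigl(2+\frac{2\log H}{\log(1+\eta)}\Bigr)^{m-1}.
\]
We treat each class separately. After rescaling the $x_i$, its nonzero weights lie in $[1,1+\eta)$. We may replace its zero weights by $1$, since the original form is recovered by setting the corresponding $x_i$ to zero. By Lemma~\ref{lem:cluster}, any $N$ columns of the class cost at most $(2+\eps)N$ squares. After grouping the columns in this way, fewer than $N$ remain in each class, and each of them costs at most $m$ squares. Hence $\sos(P)\le(2+\eps)n+mNL$.
\end{proof}

\begin{remark}
Likewise, $\sos(P_Q)\le(2+\eps)n+K(m,\eps,H)$ for arbitrary positive definite matrices $Q_j$ of condition number at most $H$. Indeed, rescale the $y_j$ so that $I\preceq Q_j\preceq HI$, and divide this compact set of matrices into finitely many classes of diameter at most $\eta$. If $Q_0$ and $Q_j$ lie in one class, then $\|Q_0^{-1/2}Q_jQ_0^{-1/2}-I\|\le\eta$. So Lemma~\ref{lem:cluster} for symmetric matrices applies after a linear change of $\vx$.
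\end{remark}

\section{Lower Bounds for Diagonal Forms}
We now show that the conclusion of Theorem~\ref{thm:typical} fails for some weights, even in the presence of bounded spread.

\begin{Thm}\label{thm:lower}
Let
\[
P(\vx,\vy)=\sum_{j=1}^n\bigl(x_1^2+b_jx_2^2+c_jx_3^2\bigr)y_j^2,\qquad b_j,c_j>0 .
\]
\begin{itemize}
\item[(a)] If the $(b_j,c_j)$ are distinct points of a circle, then $\sos(P)\ge9n/8$.
\item[(b)] If $b_j=3^j$ and $c_j=81^j$, then $\sos(P)\ge6n/5$.
\end{itemize}
\end{Thm}
\begin{proof}
Let $\sos(P)=n+\nu$, where $\nu\ge0$ by \eqref{eq:trivial}. Write $P=|x_1B_1\vy+x_2B_2\vy+x_3B_3\vy|^2$ with $(n+\nu)\times n$ matrices $B_i$. Put $D_1=I$, $D_2=\diag(b_j)$ and $D_3=\diag(c_j)$. Comparing coefficients gives
\[
B_i^\top B_l+B_l^\top B_i=2\delta_{il}D_i .
\]
After an orthogonal change of basis in $\R^{n+\nu}$, we have
\[
B_1=\begin{pmatrix}I\\0\end{pmatrix},\qquad B_i=\begin{pmatrix}A_i\\C_i\end{pmatrix}\quad(i=2,3),
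\]
where $C_i$ has $\nu$ rows. The relations now say that $A_2$ and $A_3$ are skew-symmetric and that
\begin{equation}\label{eq:relations}
D_i=-A_i^2+C_i^\top C_i,\qquad A_2A_3+A_3A_2=C_2^\top C_3+C_3^\top C_2 .
\end{equation}
In particular,
\begin{equation}\label{eq:defect}
|C_iv|^2=v^\top D_iv-|A_iv|^2\qquad\text{for all }v\in\R^n .
\end{equation}
Here and below, $i,l\in\{2,3\}$.

\medskip
\noindent\textbf{Case (a).}
Define
\[
\begin{aligned}
Y_0&=\ker C_2\cap\ker C_3,\\
Y_1&=\{v\in Y_0:\ A_2v\in Y_0,\ A_3v\in Y_0\},\\
Y_2&=\{v\in Y_1:\ A_2A_3v\in Y_0\}.
\end{aligned}
\]
The space $Y_2$ has codimension at most $8\nu$, so it suffices to prove that $Y_2=0$. By \eqref{eq:relations},
\begin{equation}\label{eq:clifford}
A_i^2v=-D_iv,\qquad A_2A_3v=-A_3A_2v\qquad\text{for }v\in Y_0 .
\end{equation}

\noindent\textbf{Step 1: If $v\in Y_1$, then $D_lA_iv=A_iD_lv$.}
We apply \eqref{eq:clifford} to $v$, $A_2v$ and $A_3v$. For $l=i$, both sides equal $-A_i^3v$. For $l\ne i$,
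\[
D_lA_iv=-A_l^2A_iv=A_lA_iA_lv=-A_iA_l^2v=A_iD_lv .
\]

\noindent\textbf{Step 2: If $v\in Y_1$, then $D_lv\in Y_0$.}
Let the circle have center $(b_0,c_0)$ and radius $h>0$. Put $U_2=(D_2-b_0I)/h$ and $U_3=(D_3-c_0I)/h$. These diagonal matrices satisfy $U_2^2+U_3^2=I$. By \eqref{eq:defect} and Step~1,
\[
\sum_{l}|C_iU_lv|^2=\sum_l\bigl(v^\top U_lD_iU_lv-|U_lA_iv|^2\bigr)=v^\top D_iv-|A_iv|^2=|C_iv|^2=0 .
\]
Hence $U_lv\in Y_0$, and so $D_lv\in Y_0$.

\medskip
\noindent\textbf{Step 3: $Y_2$ is invariant under $A_2$ and $A_3$.}
Let $v\in Y_2$. Then $A_i^2v=-D_iv\in Y_0$ by Step~2, and $A_3A_2v=-A_2A_3v\in Y_0$. So $A_2v$ and $A_3v$ lie in $Y_1$. By \eqref{eq:clifford} and Step~1,
\[
A_2A_3(A_3v)=-D_3(A_2v),\qquad A_2A_3(A_2v)=-A_3A_2^2v=D_2(A_3v).
\]
Both vectors lie in $Y_0$, by Step~2 applied to $A_2v$ and $A_3v$. Hence $A_2v,A_3v\in Y_2$.

\medskip
\noindent\textbf{Step 4: $Y_2=0$.}
By Step~3 and \eqref{eq:clifford}, $Y_2$ is invariant under $D_2$ and $D_3$. If it is nonzero, it contains a joint eigenvector. Since the points $(b_j,c_j)$ are distinct, it then contains a coordinate vector $e_j$, and Step~1 shows that $A_2e_j$ is a multiple of $e_j$. Skew-symmetry forces $A_2e_j=0$. This contradicts $A_2^2e_j=-b_je_j$. Hence $n\le8\nu$.

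\medskip
\noindent\textbf{Case (b).}
Insert \eqref{eq:relations} into the identity $A_2^2A_3-A_3A_2^2=A_2S-SA_2$, where $S=A_2A_3+A_3A_2$. This gives
\[
\begin{aligned}
D_2A_3-A_3D_2={}&C_2^\top(C_3A_2+C_2A_3)-(A_2C_3^\top+A_3C_2^\top)C_2\\
&+C_3^\top C_2A_2-A_2C_2^\top C_3 .
\end{aligned}
\]
Each of the four terms has rank at most $\nu$. Put $T=A_3D_3^{-1/2}$ and $T'=D_2^{-1}TD_2$. Then
\[
T-T'=D_2^{-1}(D_2A_3-A_3D_2)D_3^{-1/2}
\]
has rank at most $4\nu$.

By \eqref{eq:defect}, the $j$-th column of $A_3$ has length at most $9^j$. Skew-symmetry gives $|(A_3)_{jj'}|\le9^{\min(j,j')}$ and $(A_3)_{jj}=0$. Hence $T'$ has zero diagonal, and
\[
|T'_{jj'}|=3^{j'-j}\,9^{-j'}\,|(A_3)_{jj'}|\le3^{-|j-j'|}.
\]
All absolute row and column sums of $T'$ are less than $1$, so $\|T'\|<1$. On the other hand, \eqref{eq:defect} shows that $T$ preserves length on $D_3^{1/2}\ker C_3$, a space of dimension at least $n-\nu$. So $T-T'$ is injective on this space. Therefore $n-\nu\le4\nu$.
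\end{proof}

Write $\BSR_{\mathrm{simple}}(m,n)$, $\BSR^H_{\mathrm{diag}}(m,n)$ and $\BSR_{\mathrm{diag}}(m,n)$ for the maximum SOS rank of simple forms, of diagonal forms of spread at most $H$, and of all diagonal forms.

\begin{Cor}\label{cor:max}
Fix $m\ge3$ and $H>1$. As $n\to\infty$,
\[
\BSR_{\mathrm{simple}}(m,n)=n+O(1),\qquad \frac98\,n\le\BSR^H_{\mathrm{diag}}(m,n)\le2n+o(n).
\]
Moreover, $\BSR_{\mathrm{diag}}(m,n)\ge6n/5$ for all $n$, and $\BSR_{\mathrm{diag}}(3,n)>\BSR_{\mathrm{simple}}(3,n)$ for all $n\ge26$.
\end{Cor}
\begin{proof}
The first statement follows from \eqref{eq:trivial} and Proposition~\ref{prop:simple}, and the upper bound is Theorem~\ref{thm:bounded}. For the lower bounds, use Theorem~\ref{thm:lower}, with the circle in part (a) inside $[1,H]^2$. For $m>3$, add rows of weights equal to $1$; this cannot lower the SOS rank. Finally, $6n/5>n+5$ for $n\ge26$.
\end{proof}

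\section{Concluding Remarks}\label{sec:conclusion}
For each fixed $m$, a typical diagonal form needs asymptotically one square per column, and every diagonal form of bounded spread needs asymptotically at most two. Table~\ref{tab:slopes} compares these results with the bounds for other classes.

\begin{table}[h]
\centering
\caption{Squares per column for fixed $m\ge3$ and $n\to\infty$}\label{tab:slopes}
\medskip
\begin{tabular}{l|c|c}
Class of forms & Lower bound & Upper bound \\ \hline
Simple, worst case & $1$ (exact) & $1$ \\
Diagonal, typical & $1$ (exact) & $1$ \\
Diagonal of spread at most $H>1$, worst case & $9/8$ & $2$ \\
Diagonal, worst case & $6/5$ & $\lceil m/2\rceil$ \\
All SOS forms, worst case \cite{BDZ26} & $(1-1/\sqrt2)(m-1)$ & $\sqrt{m(m+1)/2}$
\end{tabular}
\end{table}

Three problems remain open. The first is the best constant for bounded spread, which lies between $9/8$ and $2$. The second is whether the hypothesis on the spread can be dropped, that is, whether $\limsup_{n}\BSR_{\mathrm{diag}}(m,n)/n$ is bounded independently of $m$. Our method needs clusters of nearby columns, and the form in Theorem~\ref{thm:lower}(b) has none. The third is the size of the error terms. The integer $N$ produced by Theorem~\ref{thm:compression} grows very quickly with $k$ and $1/\eps$, so the upper bounds give no information when $n$ is comparable to $m$.

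\end{document}
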